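# The Number of Modes of the Energy-Based Slicing Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The energy-based sliced Wasserstein distance draws projecting directions from a density that increases with the projected Wasserstein distance. One attraction of this density is that it can have several modes. We ask how many modes it has when the inputs are two clouds of $n$ points in $\mathbb R^d$. For the quadratic cost, we show that the largest possible number is of order $n^{2(d-1)}$. For Gaussian samples, we derive an exact formula for the expected number and find its asymptotics, including the constants. Two samples from the same isotropic Gaussian give $(1+o(1))|\mathbb S^{d-1}|\,(n/\sqrt{2\pi\log\log n})^{d-1}$ modes on average, although the population slicing distribution is uniform. Unequal variances reduce the order to $n^{(d-1)/2}$. A nondegenerate population mode splits into a cluster whose expected size has a finite limit, and we determine exactly when this limit is one. The same results count the local maxima of the max sliced Wasserstein objective.

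## 1 Introduction

The sliced Wasserstein distance [2] compares two probability measures by averaging one-dimensional transport costs over projecting directions. The max sliced Wasserstein (Max-SW) distance [3] keeps only the best direction. Nguyen and Ho [1] proposed an intermediate choice, the energy-based sliced Wasserstein (EBSW) distance, in which each direction is weighted by an increasing function of its cost.

The shape of the resulting slicing distribution is part of the case for EBSW. A planar illustration in [1] shows a multimodal density, which a single direction or a von Mises–Fisher distribution describes poorly. At the other extreme, Example 1 of [1] shows that two concentric isotropic Gaussians give the uniform distribution. In applications the inputs are point clouds, and neither observation tells us how many modes to expect.

We answer this question for the quadratic cost, which is used in all experiments of [1]. The projected cost is not smooth: it has a kink wherever two points of one cloud have the same projection. These kinks can create polynomially many modes, and a count of smooth critical points would miss them.

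**Contribution.** We obtain three groups of results.

1. The largest number of modes for two $n$-point clouds is of order $n^{2(d-1)}$.

2. For samples from any two nondegenerate Gaussians, we give an exact formula for the expected number of modes. We compute its limit near each nondegenerate critical direction with positive population cost. A population mode remains single in expectation exactly when an explicit matrix is negative semidefinite, and only a global maximum can satisfy this condition.

3. We find the asymptotic expected number of modes for every pair of isotropic Gaussians. It grows like $n^{d-1}$, $n^{(d-1)/2}$, $n^{d-2}$ or $n^{(d-2)/2}$, with explicit constants and powers of $\log\log n$. We also treat two samples from one anisotropic Gaussian.

**Organization.** Section 2 recalls the objects and related work. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

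**Notations.** The dimension $d\ge2$ is fixed, and $m=d-1$. We write $|x|$ for the Euclidean norm, $x^{\otimes2}=xx^\top$, and $|\mathbb S^k|$ for surface area, with $|\mathbb S^0|=2$. Given $\theta\in\mathbb S^{d-1}$, $x^\perp$ is the projection of $x$ onto $\theta^\perp$, and $\theta\sharp\mu$ is the law of $\theta^\top x$ under $\mu$. The symbols $\nabla,\nabla^2$ denote the spherical gradient and Hessian, and $M|_E$ is the restriction of a quadratic form to a subspace. The standard normal density and distribution function are $\varphi$ and $\Phi$. The density of $\mathcal N(0,V)$ on $\theta^\perp$ is $\phi_V$. Constants $c,C>0$ never depend on $n$ or $\theta$.

## 2 Background

**Energy-based slicing distribution.** Given an energy function $f:[0,\infty)\to(0,\infty)$, the slicing distribution of [1] with $p=2$ has density
$$\sigma_{\mu,\nu}(\theta)\propto f\big(W_2^2(\theta\sharp\mu,\theta\sharp\nu)\big).$$
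We assume that $f$ is strictly increasing, as are the exponential and shifted polynomial energies of [1]. For $\mu_n=\frac1n\sum_k\delta_{x_k}$ and $\nu_n=\frac1n\sum_k\delta_{y_k}$, put
$$H(\theta)=\frac n2W_2^2(\theta\sharp\mu_n,\theta\sharp\nu_n)=\frac12\min_{\pi}\sum_{k=1}^n\big(\theta^\top(x_k-y_{\pi(k)})\big)^2. \tag{1}$$
The minimum is over permutations and is attained by sorting.

**Max sliced Wasserstein.** Computing Max-SW means maximizing $H$. Lin et al. [5] and Nietert et al. [4] prove that local methods reach approximately stationary points, and [4] describes the subdifferential of (1). Paty and Cuturi [6] study a convex relaxation. Tanguy, Flamary and Delon [7] study local optima of sliced losses as functions of the support points. We know of no earlier count of the local maxima over directions.

**Counting local optima.** The standard tool is the Kac–Rice formula [8]. Geshkovski, Rigollet and Sun [9] use it to count the modes of Gaussian kernel density estimators. The closest work in method is that of Wang, Díaz and Jiang [10]. They apply it to the active equations of nonsmooth empirical risks, and show that benign population landscapes need not survive sampling. We also add the kink equations to the first-order conditions. In our problem the kinks come from sorting, and their strengths are spacings of order statistics.

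**Gaussian projections.** Let $\mu=\mathcal N(b_1,\Sigma_1)$ and $\nu=\mathcal N(b_2,\Sigma_2)$, with $\Sigma_i\succ0$. Set
$$b=b_1-b_2,\qquad v_i(\theta)=(\theta^\top\Sigma_i\theta)^{1/2},\qquad \Gamma_i(\theta)=\Sigma_i-(\Sigma_i\theta)^{\otimes2}/v_i^2 .$$
The matrix $\Gamma_i$ is the covariance of a sample point given its projection, and it is positive definite on $\theta^\perp$. The population cost is
$$w(\theta)=W_2^2(\theta\sharp\mu,\theta\sharp\nu)=(\theta^\top b)^2+(v_1-v_2)^2 .$$
The empirical squared Wasserstein error of a one-dimensional Gaussian has order $\log\log n/n$ [11], with the constant found in [12]. This is the source of the iterated logarithms below.

## 3 Modes of the Energy-Based Slicing Distribution

We begin with arbitrary clouds and then turn to Gaussian samples.

### 3.1 Arbitrary Point Clouds

**Definition 1.** A *mode* is a strict local maximum of $\sigma_{\mu_n,\nu_n}$ on $\mathbb S^{d-1}$. We write $N_n(\Omega)$ for the number of modes in $\Omega$, and $N_n=N_n(\mathbb S^{d-1})$.

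Modes are exactly the strict local maxima of $H$. They come in antipodal pairs and do not depend on $f$.

**Theorem 1.** *For $n\ge3d$, the maximum over all pairs of $n$-point clouds satisfies*
$$2\left\lfloor\frac{n-d}{2(d-1)}\right\rfloor^{2(d-1)}\le\max N_n\le C_d\,n^{2(d-1)} .$$

See Appendix A.1 for the proof. The upper bound counts sorting patterns, so the number of modes can be a constant fraction of the largest possible number of patterns.

### 3.2 Gaussian Samples

From now on, $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\nu$ are independent, with $\mu,\nu$ the Gaussians of Section 2. Define two quadratic forms on $\theta^\perp$:
$$P=(b^\perp)^{\otimes2}+(\nabla v_1-\nabla v_2)^{\otimes2}+\Gamma_1+\Gamma_2-w\,\mathrm{Id},\qquad Q=\frac{v_2}{v_1}\Gamma_1+\frac{v_1}{v_2}\Gamma_2 .$$
The Euclidean Hessian of $v_i$ is $\Gamma_i/v_i$, so differentiating $w$ gives
$$\tfrac12\nabla^2w=P-Q .$$
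Informally, $P$ is the curvature of $H/n$ between kinks, and $-Q$ is the average curvature carried by the kinks. The population sees only their sum, while the number of modes depends on both.

**Definition 2.** For a quadratic form $M$, let $\det_-M=\det(-M)$ if $M\preceq0$, and $\det_-M=0$ otherwise. Empty determinants equal one. For a matrix $U$ with $j\le m$ columns in $\theta^\perp$, let
$$\mathcal J(U,M)=\det(U^\top U)\,{\det}_-(M|_{U^\perp}),$$
where $U^\perp$ is the orthogonal complement of the columns in $\theta^\perp$. Consider the finite measures $\gamma_1=\frac{v_2}{v_1}\mathcal N(0,\Gamma_1)$, $\gamma_2=\frac{v_1}{v_2}\mathcal N(0,\Gamma_2)$ and $\gamma=\gamma_1+\gamma_2$. The *mode weight* of $\theta$ is
$$\mathcal D(\theta)=\sum_{j=0}^m\frac1{j!}\int\mathcal J(U,P)\,\gamma^{\otimes j}(dU).$$

**Proposition 1.**

*(a) We have $\mathcal D\ge\det Q>0$, with $\mathcal D=\det Q$ if $P\succeq0$.*

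*(b) If $P\preceq0$, then $\mathcal D=\det(Q-P)$.*

*(c) If $P\prec Q$ and $P$ has a positive eigenvalue, then $\mathcal D>\det(Q-P)$.*

This is proved in Appendix A.2. The next result describes what sampling does to an isolated critical direction.

**Theorem 2.** *Let $\theta^\star$ be a nondegenerate critical point of $w$ with $w(\theta^\star)>0$. Let $\Omega$ be a closed spherical cap of positive radius, centered at $\theta^\star$ and containing no other critical point. Then*
$$\lim_{n\to\infty}\mathbb E N_n(\Omega)=\frac{\mathcal D(\theta^\star)}{|\det(Q-P)(\theta^\star)|}.$$
*If $\theta^\star$ is a local maximum, the limit is at least one, and it equals one if and only if $P(\theta^\star)\preceq0$. In that case $\mathbb P(N_n(\Omega)=1)\to1$, and $\theta^\star$ is a global maximum of $w$.*

Appendix A.5 contains the proof. The limit is always positive, so even saddles and minima of the population cost attract empirical modes. The count can diverge when the population cost is constant along a set of positive dimension.

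**Theorem 3.** *In (a) and (b), let $\Sigma_i=v_i^2\,\mathrm{Id}$, and put*
$$\ell_n=n(v_1-v_2)^2+2v_1v_2\log\log n,\qquad \rho_n=\frac{2v_1v_2\,n}{\sqrt{2\pi(v_1^2+v_2^2)\,\ell_n}} .$$

*(a) If $b=0$, then $\mathbb EN_n\sim|\mathbb S^{d-1}|\,\rho_n^{\,d-1}$.*

*(b) If $b\ne0$, let $\Omega_\pm=\{\pm\theta^\top b\ge|b|/2\}$, and let $\Omega_0$ be the remaining band. Then*
$$\mathbb EN_n(\Omega_\pm)\to\max\Big\{1,\frac{2v_1v_2}{|b|^2}\Big\}^{d-1},\qquad \mathbb EN_n(\Omega_0)\sim\frac{2v_1v_2}{|b|^2}\,|\mathbb S^{d-2}|\,\rho_n^{\,d-2}.$$

*(c) If $\mu=\nu$ and the covariance has distinct eigenvalues $\Lambda_1,\dots,\Lambda_d$, then*
$$\mathbb EN_n\sim2\Big(\frac n{\log\log n}\Big)^{d-1}\sum_{i=1}^d\prod_{l\ne i}\frac{\Lambda_l}{|\Lambda_l-\Lambda_i|}.$$

We prove this in Appendix A.6. Part (a) is the sampled version of Example 1 in [1]. The population slicing distribution is uniform for all $v_1,v_2$, yet the exponent of $n$ doubles when $v_1=v_2$. Part (c) shows that the exponent $d-1$ does not require rotational symmetry.

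**Example 1.** Two standard Gaussian clouds in $\mathbb R^3$ have $(2+o(1))n^2/\log\log n$ modes on average. In any dimension, translate one standard Gaussian population by $b\neq0$. If $|b|\ge\sqrt2$, there is exactly one mode near $b/|b|$ with probability tending to one. If $|b|=1$, the expected number of modes there tends to $2^{d-1}$.

This threshold resembles the topology trivialization of random landscapes under a strong external field [14]. Here it occurs in fixed dimension and persists as the sample size grows.

### 3.3 Computing the Expected Number of Modes

Theorems 2 and 3 follow from one identity, which separates modes by their numbers of ties. Fix $j_1,j_2\ge0$ with $j=j_1+j_2\le m$.

**Tied samples.** Sort $n-j_1$ independent standard normals as $S_1<\dots<S_{n-j_1}$. Draw $j_1$ indices independently and uniformly from $\{1,\dots,n-j_1\}$, and let $r_i$ count the occurrences of $i$. Form the nondecreasing vector $s\in\mathbb R^n$ by listing each $S_i$ exactly $r_i+1$ times. Its *blocks* are its sets of positions with equal entries, and $I=\{k:s_k=s_{k+1}\}$. Construct $T,t,J$ independently in the same way, using $j_2$.

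Let $\Pi_I(t)$ be the convex hull of all permutations of $t$ within the blocks of $s$. Let $\mathrm{vol}_I(t)$ be the Lebesgue measure of
$$\Big\{\lambda\in\mathbb R^I:\ t+\sum_{k\in I}\lambda_k(e_{k+1}-e_k)\in\Pi_I(t)\Big\},$$
taken to be one if $I=\emptyset$. Define
$$\omega_1=\frac{n!\,(1-j_1/n)^{j_1}}{(n-j_1)!}\,\mathrm{vol}_I(t)\prod_i\frac{(2\varphi(S_i))^{r_i}}{r_i+1}.$$
Define $\omega_2$ symmetrically, and set $\omega=\omega_1\omega_2$. Draw $\tilde t$ and $\tilde s$ independently and uniformly from $\Pi_I(t)$ and $\Pi_J(s)$. When $\omega=0$, take $\tilde t=t$ and $\tilde s=s$. None of these variables depends on $\theta$.

**Transverse coordinates.** For a direction $\theta$, put
$$\Delta=(\theta^\top b)\mathbf 1+v_1s-v_2t,\qquad h=\tfrac12|\Delta|^2,\qquad \alpha=\Delta-v_2(\tilde t-t),\qquad\beta=\Delta+v_1(\tilde s-s).$$
With independent $\xi_k\sim\mathcal N(0,\Gamma_1)$ and $\xi'_k\sim\mathcal N(0,\Gamma_2)$, set
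$$x_k=b_1+s_k\Sigma_1\theta/v_1+\xi_k,\qquad y_k=b_2+t_k\Sigma_2\theta/v_2+\xi'_k. \tag{2}$$
Let $U$ have the columns $x_{k+1}-x_k$ for $k\in I$ and $y_k-y_{k+1}$ for $k\in J$. Let
$$G=\sum_k(\alpha_kx_k^\perp-\beta_ky_k^\perp),\qquad P_n=\frac1n\sum_k(x_k^\perp-y_k^\perp)^{\otimes2}-\frac{|\Delta|^2}n\mathrm{Id}. \tag{3}$$
Finally, with $V=|\alpha|^2\Gamma_1+|\beta|^2\Gamma_2$, define
$$\Psi(\theta)=\Big(\frac{v_2}{2v_1}\Big)^{j_1}\Big(\frac{v_1}{2v_2}\Big)^{j_2}\phi_V(\nabla h)\;\mathbb E_{\xi,\xi'}\big[\mathcal J(U,P_n)\mid G=0\big].$$
The gradient of $h$ is taken with $s,t$ fixed.

**Proposition 2.** *Let $n\ge3d$. Almost surely every local maximum of $H$ is strict. For every Borel set $\Omega$,*
$$\mathbb EN_n(\Omega)=n^m\sum_{j_1+j_2\le m}\frac1{j_1!\,j_2!}\,\mathbb E\Big[\omega\int_\Omega\Psi(\theta)\,d\theta\Big]. \tag{4}$$
*The term $(j_1,j_2)$ counts the modes with $j_1$ ties in the first cloud and $j_2$ ties in the second.*

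The derivation is in Appendix A.3. In each divergent case of Theorem 3, only the terms with $j=d-1$ contribute to leading order.

## 4 Limitations and Conclusion

**Limitations.** We treat the quadratic cost, equal sample sizes and fixed dimension. The probabilistic results assume Gaussian populations. The divergent counts are expectations, and we do not prove that $N_n$ concentrates around them. Asymptotics involving $\log\log n$ may be inaccurate at practical sample sizes. Finally, the empirical cost converges uniformly to $w$, so the extra modes are shallow. Their number alone does not imply slow mixing of the samplers in [1].

**Conclusion.** The energy-based slicing distribution of two $n$-point clouds can have order $n^{2(d-1)}$ modes. Two samples from one isotropic Gaussian have, on average, almost the square root of that number. A nondegenerate population mode produces a cluster of bounded expected size, which reduces to a single mode exactly when $P\preceq0$. A law of large numbers for $N_n$ and the limiting law of the cluster size remain open.

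---

# Supplement to "The Number of Modes of the Energy-Based Slicing Distribution"

Appendices A.1–A.3 prove the deterministic statements and the exact formula. Appendix A.4 gives the estimates used for the asymptotics in Appendices A.5 and A.6.

## A Proofs

### A.1 Proof of Theorem 1

**Upper bound.** The nontrivial equations $\theta^\top(x_k-x_l)=0$ and $\theta^\top(y_k-y_l)=0$ define fewer than $n^2$ hyperplanes through the origin. Their arrangement has at most $C_dn^{2m}$ relatively open faces, counting all dimensions. On each face, $H$ is a single quadratic form. A mode in a face is a strict local maximum of this form on the unit sphere of the face's span. It is therefore a unit eigenvector for a simple top eigenvalue. Each face thus contains at most two modes.

**Lower bound.** Write $\theta=(1,z)/\sqrt{1+|z|^2}$ with $z\in\mathbb R^m$. Identify a point $x\in\mathbb R^d$ with the affine function $z\mapsto(1,z)^\top x$. The cost of the sorted matching of these functions is $2(1+|z|^2)H(\theta)$. Let $K=\lfloor(n-d)/(2m)\rfloor$ and $n_0=2mK$, and work on the box $z\in(-1,K^2)^m$.

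Start the first cloud with the $n_0$ functions
$$lM+z_l-i\quad\text{and}\quad lM+Ki,\qquad 1\le l\le m,\quad 0\le i<K.$$
Take $M$ so large that functions with different $l$ never cross on the box. Start the second cloud with the constants $2k-n_0-1$, for $1\le k\le n_0$.

For real numbers $a_k$ with increasing rearrangement $a_{(k)}$,
$$\sum_k(2k-n_0-1)a_{(k)}=\sum_{k<k'}|a_k-a_{k'}|.$$
Also, $i+Ki'$ takes each value in $\{0,\dots,K^2-1\}$ once. The matching cost is therefore a polynomial of degree at most two, minus $2\sum_l\sum_{k=0}^{K^2-1}|z_l-k|$.

Let $B(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part. As distributions, $B''=-2+2\sum_{k\in\mathbb Z}\delta_k$. Hence $\sum_{k=0}^{K^2-1}|x-k|-B(x)$ is a quadratic polynomial on $(-1,K^2)$. The cost thus equals $q(z)-2\sum_lB(z_l)$ with $\deg q\le2$.

For large $A$, the polynomial $A(1+|z|^2)-q(z)$ is a sum of squares of $d$ affine functions $u_1,\dots,u_d$. Put $u_i=0$ for $d<i\le n-n_0$. For $1\le i\le n-n_0$, add $iM'+u_i$ to the first cloud and $iM'$ to the second. For large $M'$, these points are ranked last and in matching order throughout the box. Consequently
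$$H(\theta)=\frac A2-\frac{\sum_lB(z_l)}{1+|z|^2}.$$
Each of the $K^{2m}$ integer points of the box gives a mode, and so does its antipode. ∎

### A.2 Proof of Proposition 1

For a subspace $E\subset\theta^\perp$ and $x\ge0$, let $\mathcal D_E(x)$ be the sum in Definition 2 computed in $E$, using $P|_E$ and $x$ times the projection of $\gamma$ onto $E$. Let $\chi_E(x)=\det((xQ-P)|_E)$. Both families satisfy
$$F_{\{0\}}=1,\qquad F_E'(x)=\int|u_E|^2F_{E\cap u^\perp}(x)\,\gamma(du), \tag{5}$$
where $u_E$ is the projection of $u$ onto $E$. For $\mathcal D_E$, this follows by factoring the first column out of the Gram determinant. For $\chi_E$, it follows from Jacobi's formula, together with $\int u^{\otimes2}d\gamma=Q$ and $u^\top\mathrm{adj}(M)u=|u|^2\det(M|_{u^\perp})$.

(b) If $P|_E\preceq0$, the two families agree at $x=0$ on every subspace of $E$. Induction on the dimension in (5) gives $\mathcal D_E=\chi_E$.

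(a) The term $j=m$ does not depend on $P$, and it is the only nonzero term when $P\succeq0$. Applying (b) with $P=0$ shows that it equals $\det Q$.

(c) We prove by induction on $\dim E$ that $\mathcal D_E(x)\ge\chi_E(x)$ whenever $x\ge0$ and $(xQ-P)|_E\succeq0$. Let $x_0$ be the least such $x$. If $x_0=0$, equality holds by (b). Otherwise $\chi_E(x_0)=0<\mathcal D_E(x_0)$. The induction hypothesis and (5) give $\mathcal D_E'\ge\chi_E'$ on $[x_0,\infty)$, so the inequality is strict there. Under the assumptions of (c), we have $0<x_0<1$ for $E=\theta^\perp$, and we take $x=1$. ∎

### A.3 Proof of Proposition 2

**Local maxima.** Fix the samples and a direction $\theta$. Label both clouds in nondecreasing order of their projections. Let $I,J$ record the ties, put $\Delta_k=\theta^\top(x_k-y_k)$, and define $U,P_n$ as in Section 3.3.

Almost surely, any collection of at most $d$ differences along the edges of a forest on the sample points is linearly independent. The columns of $U$ are such differences and are orthogonal to $\theta$. Hence they are independent, and $j=|I|+|J|\le m$. For the same reason, $\Delta$ has at most $m$ zero entries. These statements hold for all $\theta$ simultaneously.

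For $\lambda=(\lambda',\lambda'')\in\mathbb R^I\times\mathbb R^J$, set
$$\alpha=\Delta+\sum_{k\in I}\lambda'_k(e_{k+1}-e_k),\qquad\beta=\Delta+\sum_{k\in J}\lambda''_k(e_{k+1}-e_k).$$
Then (3) reads $G=\sum_k\Delta_k(x_k-y_k)^\perp+(U\lambda)^\perp$. The vector $\alpha$ agrees with $\Delta$ in at least $n-2m>m$ entries, so $\alpha\ne0$. Let $\mathcal L\subset\mathbb R^j$ be the polytope of those $\lambda$ with $\alpha\in\Pi_I(\Delta)$ and $\beta\in\Pi_J(\Delta)$.

Near $\theta$, sorting can only permute labels within blocks. For small $\eta\perp\theta$, it follows that
$$(1+|\eta|^2)\Big[H\Big(\frac{\theta+\eta}{|\theta+\eta|}\Big)-H(\theta)\Big]=\min_{\pi,\pi'}\Big\{g_{\pi\pi'}^\top\eta+\tfrac12\eta^\top M_{\pi\pi'}\eta\Big\}. \tag{6}$$
Here $\pi,\pi'$ preserve the blocks, and $g_{\pi\pi'}=\sum_k\Delta_k(x_{\pi(k)}-y_{\pi'(k)})^\perp$. Each form $M_{\pi\pi'}$ restricts to $nP_n$ on $U^\perp$. The convex hull of the vectors $g_{\pi\pi'}$ is $\{G(\lambda):\lambda\in\mathcal L\}$.

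At a local maximum this hull contains zero, since a separating direction would increase $H$. All $g_{\pi\pi'}$ then lie in the span of $U$. Taking $\eta\in U^\perp$ gives the necessary condition
$$G(\lambda)=0\ \text{ for a unique }\lambda\in\mathcal L,\qquad P_n|_{U^\perp}\preceq0. \tag{7}$$

Conversely, suppose (7) holds with $\lambda$ in the interior of $\mathcal L$ and $P_n|_{U^\perp}\prec0$. Split $\eta=\eta_1+\eta_2$ along the span of $U$ and $U^\perp$. Then (6) is at most $-c|\eta_1|-c|\eta_2|^2+C|\eta_1||\eta|$, with constants that here depend on the configuration. So $\theta$ is a strict local maximum.

**Counting solutions.** We use the double fibration form of the Kac–Rice formula; see [15, Chapter 13]. Let $\mathcal M$ be a $q$-dimensional Riemannian manifold. Let $F(z,\tau)\in\mathbb R^q$ be smooth on an open subset of $\mathbb R^D\times\mathcal M$, with $\partial_zF$ onto wherever $F=0$. Then, for every Borel $g\ge0$,
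$$\int\sum_{\tau:F(z,\tau)=0}g(z,\tau)\,dz=\int_{\mathcal M}\int g\,|\det\partial_\tau F|\,\delta(F)\,dz\,d\tau. \tag{8}$$
Here $\delta(F)dz$ is surface measure on $\{F(\cdot,\tau)=0\}$ divided by $\det(\partial_zF\,\partial_zF^\top)^{1/2}$. The identity is the area and coarea formulas applied to the two projections of the manifold $\{F=0\}$.

Fix $I,J$. Let $z$ be the data, $\tau=(\theta,\lambda)$, and $F=(U^\top\theta,G)$ on the open set $\{\alpha\ne0\}$. We use local orthonormal frames on the sphere to regard $G$ as $\mathbb R^m$-valued. At a zero, $\partial_\tau F$ is the map
$$(\eta,\dot\lambda)\mapsto(U^\top\eta,\ nP_n\eta+U\dot\lambda).$$
Its absolute determinant is $n^{m-j}\det(U^\top U)\,|\det(P_n|_{U^\perp})|$.

For fixed $\theta$, use (2) as coordinates on the data. Then $s,t$ have independent standard normal entries and are independent of $\xi,\xi'$. The first component of $F$ consists of $v_1(s_{k+1}-s_k)$ for $k\in I$ and $v_2(t_k-t_{k+1})$ for $k\in J$. The second is affine in $(\xi,\xi')$ with covariance $V\succ0$. Thus $\partial_zF$ is onto, and the two constraints can be imposed one after the other.

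On the tie set, $\alpha-\Delta$ is orthogonal to $\mathbf1$ and $s$, and $\beta-\Delta$ is orthogonal to $\mathbf 1$ and $t$. Since $(\Sigma_i\theta)^\perp/v_i=\nabla v_i$,
$$G=\nabla h+\sum_k(\alpha_k\xi_k-\beta_k\xi'_k). \tag{9}$$
Take $g$ to be the data density times the indicator of (7) and of the prescribed ordering. Integrating over $\xi,\xi'$ in (8) gives
$$n^{m-j}\phi_V(\nabla h)\,\mathbb E[\mathcal J(U,P_n)\mid G=0].$$
The boundary of $\mathcal L$ is Lebesgue null, and the Jacobian vanishes when $P_n|_{U^\perp}$ is singular. By (8), neither kind of solution occurs, almost surely. Hence (7) characterizes the local maxima, and they are all strict.

**Collecting factors.** The set $I$ corresponds to multiplicities $(r_i)$ with sum $j_1$. The first cloud contributes three factors:

- By exchangeability, the assignments of labels to ordered blocks give $n!/\prod_i(r_i+1)!$.
- The tie constraints give $v_1^{-j_1}\prod_i\varphi(S_i)^{r_i}/(n-j_1)!$ times the law of the sorted vector $S$.
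- The integral over $\lambda'$ gives $v_2^{j_1}\mathrm{vol}_I(t)$ times an average over $\tilde t$.

The random indices of Section 3.3 produce $(r_i)$ with probability $j_1!/\big((n-j_1)^{j_1}\prod_ir_i!\big)$. The product of the three factors, divided by this probability, is
$$\frac{n^{j_1}}{j_1!}\Big(\frac{v_2}{2v_1}\Big)^{j_1}\omega_1.$$
The second cloud is symmetric. Summing over $I,J$ proves (4). ∎

### A.4 Estimates for the Tied Samples

Fix $j_1,j_2$. Moment bounds below hold for all $n$ larger than a threshold depending on the order of the moment.

The function $\psi=\varphi\circ\Phi^{-1}$ is concave on $[0,1]$ and vanishes at both ends. Therefore
$$\frac{\psi(a)}{\psi(a')}\le\max\Big\{\frac a{a'},\frac{1-a}{1-a'}\Big\}. \tag{10}$$
Bounding the maximum by the sum and integrating gives, for $a'<a''$,
$$\psi(a)\big(\Phi^{-1}(a'')-\Phi^{-1}(a')\big)\le a\log\frac{a''}{a'}+(1-a)\log\frac{1-a'}{1-a''}. \tag{11}$$
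We also use Rényi's representation [16]. If $a_1<\dots<a_{n'}$ are uniform order statistics and $a_{n'+1}=1$, the variables $l\log(a_{l+1}/a_l)$ are independent standard exponentials. The same holds for the reflected sample $1-a_l$.

Call a position *tied* if it lies in a block of $s$ or $t$ with at least two elements. There are at most $2m$ tied positions.

**Lemma 1.** *For constants $v_1,v_2>0$, let $\ell_n$ be as in Theorem 3, and put*
$$\zeta=v_1s-v_2t,\qquad R_+=|\zeta|,\qquad R_-^2=\min_{z\in\mathbb R}\sum_{k\text{ not tied}}(\zeta_k-z)^2 .$$

*(a) For every integer $q\geq1$, $\mathbb ER_-^{-q}\le C$, uniformly for $v_1$ bounded away from zero.*

*(b) The ratios $R_\pm^2/\ell_n$ tend to one in probability and have bounded positive and negative moments of every order.*

*Proof.* We condition on the drawn indices. All estimates are uniform in them.

(a) Let $L=\lfloor n/(q+4)\rfloor$. For $1\le k\le L$, consider the progression $k_i=k+(i+1)L$, $0\le i\le q+1$. These progressions are disjoint, and all but at most $2m$ avoid the tied positions. For each remaining one, put
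$$Z_k=\sqrt n\,(\zeta_{k_i}-\zeta_{k_0})_{i=1}^{q+1}.$$
Then $R_-^2$ is at least $c$ times the average of the $|Z_k|^2$. By Jensen's inequality, it suffices to bound $\mathbb E|Z_k|^{-q}$.

Given $t$ and $s_{k_0}$, the variables $(\Phi(s_{k_i})-\Phi(s_{k_0}))/(1-\Phi(s_{k_0}))$ have Dirichlet increments with $q+2$ parameters of order $n$. By Stirling's formula, their joint density is at most $Cn^{(q+1)/2}$. The conditional density of $Z_k$ is thus at most $C(1-\Phi(s_{k_0}))^{-q-1}$. This bound has bounded mean, because $\Phi(s_{k_0})$ is a beta variable with both parameters of order $n$. So $Z_k$ has a bounded density on $\mathbb R^{q+1}$, which gives $\mathbb E|Z_k|^{-q}\le C$.

(b) We first show that $\mathbb E|s-t|^2\sim2\log\log n$, the analogue for tied samples of the estimate in [12]. For a position $k$, let
$$a=\frac k{n+1},\qquad \epsilon_k^2=\frac{a(1-a)}{n\psi(a)^2}.$$
The rank of $s_k$ in $S$ differs from $k$ by at most $m$. Rényi's representation gives
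$$\Big\|\log\frac{\Phi(s_k)}a\Big\|_{L^4}\le C\sqrt{\frac{1-a}{na}},$$
and the reflected bound for $1-\Phi(s_k)$. By (11), $\|s_k-\Phi^{-1}(a)\|_{L^4}\le C\epsilon_k$.

If $\min(k,n-k)\to\infty$, the central limit theorem for beta variables and (10) show that $(s_k-\Phi^{-1}(a))/\epsilon_k$ converges in law to $\mathcal N(0,1)$. The same holds independently for $t_k$. So $\mathbb E(s_k-t_k)^2/\epsilon_k^2$ is bounded, and it tends to $2$ in this range. We have $\epsilon_k\le C$, and $\psi(a)\sim a\sqrt{2\log(1/a)}$ as $a\to0$ gives $\sum_k\epsilon_k^2\sim\log\log n$. The claim follows.

Writing $\zeta=(v_1-v_2)s+v_2(s-t)$ now gives $\mathbb ER_+^2\sim\ell_n$. Removing the tied positions reduces this mean by $O(1)$ if $v_1=v_2$, and by $O(\log n)$ otherwise. The sum of the remaining entries differs from $v_1\sum S_i-v_2\sum T_i$ by $O(\max|S_i|+\max|T_i|)$. Centering therefore costs only $O(1)$ more, and $\mathbb ER_-^2\sim\ell_n$.

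Sorting is $1$-Lipschitz, so $R_\pm$ are $C$-Lipschitz functions of independent standard normals. Gaussian concentration gives convergence in probability, the positive moments, and $\mathbb P(R_-^2<\ell_n/4)\le Ce^{-c\ell_n}$. The last bound, part (a) and the Cauchy–Schwarz inequality give the negative moments. ∎

Put $\mathrm{gap}=\sum_{k\in I}(t_{k+1}-t_k)+\sum_{k\in J}(s_{k+1}-s_k)$. Then $|\alpha-\Delta|+|\beta-\Delta|\le C\,\mathrm{gap}$. Call a sequence of realizations *regular* if all blocks eventually have at most two elements and
$$\frac{|s|^2}n\to1,\qquad\frac{|s-t|^2}n\to0,\qquad\frac{\mathbf1^\top s}n\to0,\qquad\mathrm{gap}\to0. \tag{12}$$
These conditions hold in probability. For the last one, each spacing of $S$ or $T$ enters $\mathrm{gap}$ with probability $O(1/n)$, so $\mathbb E\,\mathrm{gap}=O(\sqrt{\log n}/n)$.

**Lemma 2.** *The weight $\omega$ is bounded in every $L^q$ with $q<\infty$, and $\mathbb E\omega\to1$.*

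*Proof.* The polytope $\Pi_I(t)$ is a product over blocks. A block with $r+1$ elements, on which $t$ has range $x$, contributes volume at most $(2rx)^r$. For $r=1$ the volume is exactly $x$. Thus $\omega_1$ is bounded by a constant times a sum of boundedly many products of $j_1$ factors
$$n\,\varphi(S_i)(T_{l+1}-T_l),\qquad|l-i|\le m. \tag{13}$$
With $a_i=\Phi(S_i)$ and $a'_l=\Phi(T_l)$, inequality (11) bounds (13) by
$$na_i\log\frac{a'_{l+1}}{a'_l}+n(1-a_i)\log\frac{1-a'_l}{1-a'_{l+1}}.$$
We have $\|a_i\|_{L^q}\le Ci/n$, and the first logarithm is an independent exponential with mean $1/l$. The second term is symmetric. So (13) is bounded in every $L^q$, and Hölder's inequality gives the same for $\omega$.

With probability tending to one, the $j$ drawn indices are more than $2m$ apart and more than $\sqrt n$ from both ends. Then $\omega$ is $1+o(1)$ times a product of $j$ factors of the form (13) or its mirror image, involving distinct spacings. By (10), each factor is $1+o_{\mathbb P}(1)$ times $n$ times a uniform spacing. These rescaled spacings converge jointly to independent standard exponentials. Uniform integrability gives $\mathbb E\omega\to1$. ∎

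Let $\Xi=(1+(|s|^2+|t|^2)/n)^m$, which is bounded in every $L^q$. Put $\Gamma=\Gamma_1+\Gamma_2$ and
$$\mathcal K(\theta)=\int\mathcal J(U,P)\,(\gamma_1^{\otimes j_1}\otimes\gamma_2^{\otimes j_2})(dU),\qquad\text{so that}\qquad\sum_{j_1+j_2\le m}\frac{\mathcal K}{j_1!\,j_2!}=\mathcal D. \tag{14}$$

**Lemma 3.**

*(a) For every $\theta$, $\ \Psi(\theta)\le C\,\Xi\,|\alpha|^{-m}\exp(-c|\nabla h|^2/|\Delta|^2)$.*

*(b) Along a regular sequence, suppose that $\theta_n\to\theta$, $|\Delta(\theta_n)|\to\infty$ and $\nabla h(\theta_n)/|\Delta(\theta_n)|\to g$. Then*
$$|\Delta(\theta_n)|^m\,\Psi(\theta_n)\to\phi_{\Gamma}(g)\,\mathcal K(\theta).$$

*Proof.* By (9) and Gaussian regression, conditioning on $G=0$ amounts to the replacements
$$\xi_k\mapsto\xi_k-\alpha_k\Gamma_1V^{-1}G,\qquad\xi'_k\mapsto\xi'_k+\beta_k\Gamma_2V^{-1}G.$$
Let $\varrho^2=|\alpha|^2+|\beta|^2$. Then $c\varrho^2\mathrm{Id}\preceq V\preceq C\varrho^2\mathrm{Id}$, and the squared corrections sum to at most $C|G|^2/\varrho^2$. The vector $G/\varrho$ is Gaussian with mean $\nabla h/\varrho$ and bounded covariance.

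(a) Since $\mathcal J(U,P_n)\le\|U\|^{2j}\|P_n\|^{m-j}$, the conditional $L^2$ norm of $\mathcal J$ is at most $C\,\Xi\,(1+|\nabla h|^2/\varrho^2)^m$. Also $\phi_V(\nabla h)\le C\varrho^{-m}e^{-c|\nabla h|^2/\varrho^2}$. The exponential absorbs the polynomial factor. Finally, $|\alpha|\le\varrho\le\sqrt2|\Delta|$, because $\alpha$ and $\beta$ are averages of permutations of $\Delta$.

(b) Regularity gives $V/|\Delta|^2\to\Gamma$. The squared corrections sum to $O_{\mathbb P}(1)$, so the law of large numbers and (12) give $P_n\to P(\theta)$ in conditional probability. The correction to $U$ is $O(\mathrm{gap}\cdot|G|/\varrho^2)$, which tends to zero. Since blocks have at most two elements, the uncorrected columns are independent, with laws $\mathcal N(0,2\Gamma_1)$ or $\mathcal N(0,2\Gamma_2)$.

The function $\mathcal J$ is continuous, and the bound in (a) gives uniform integrability. It is also homogeneous of degree two in each column, so the doubled covariances cancel the factor $2^{-j}$ in $\Psi$. ∎

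**Passing to expectations.** Suppose that $Y_n$ is bounded in $L^2$ and tends to a constant $y$ along every regular sequence. By the subsequence criterion, $Y_n\to y$ in probability. Lemma 2 and Hölder's inequality then give
$$\mathbb E[\omega Y_n]\to y. \tag{15}$$
By Lemma 1(b), we may also require $R_\pm^2/\ell_n\to1$ along the sequences, for any fixed pair $v_1,v_2$. Finally, $|\alpha(\theta)|\ge R_-$ when $R_-$ is computed with $v_i=v_i(\theta)$, since $\alpha=\Delta$ away from the tied positions.

### A.5 Proof of Theorem 2

**The limit.** Take $Y_n=n^m\int_\Omega\Psi$. Zeros of $w$ are critical points, so $w>0$ on $\Omega$.

For a small fixed $\varepsilon>0$, let $\mathcal G$ be the event that the first three quantities in (12) are within $\varepsilon$ of their limits and $\mathrm{gap}\le\varepsilon\sqrt n$. Gaussian concentration gives $\mathbb P(\mathcal G^c)\le Ce^{-cn}$. By Lemma 3(a), Lemma 1(a) and Hölder's inequality, $Y_n1_{\mathcal G^c}\to0$ in $L^2$.

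The function $h/n$ depends on $s,t$ only through the Gram matrix of $(\mathbf1,s,t)/\sqrt n$. On $\mathcal G$ it is therefore close to $w/2$ in $C^2$. For small $\varepsilon$, it has a unique critical point $\theta_n$ in $\Omega$, and throughout $\Omega$,
$$|\nabla h(\theta)|\ge cn|\theta-\theta_n|,\qquad c\sqrt n\le|\alpha|\le|\Delta|\le C\sqrt n .$$
Lemma 3(a) yields $\Psi(\theta)\le Cn^{-m/2}e^{-cn|\theta-\theta_n|^2}$ on $\mathcal G$. Hence $Y_n$ is bounded in $L^2$.

Along a regular sequence, $\theta_n\to\theta^\star$. Use normal coordinates $\theta=\exp_{\theta_n}(\eta/\sqrt n)$. For fixed $\eta$, we have $|\Delta|^2/n\to w$ and $\nabla h/\sqrt n\to(P-Q)\eta$, where $w,P,Q$ are evaluated at $\theta^\star$. Lemma 3(b) and dominated convergence give
$$Y_n\to\mathcal K(\theta^\star)\int w^{-m/2}\phi_\Gamma\big((P-Q)\eta/\sqrt w\big)\,d\eta=\frac{\mathcal K(\theta^\star)}{|\det(Q-P)|}.$$
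The formula follows from (4), (14) and (15).

**The threshold.** At a nondegenerate local maximum, $P\prec Q$. By Proposition 1, the limit equals one if $P\preceq0$ and exceeds one otherwise.

Suppose now that $P\preceq0$. Almost surely,
$$\sup_\theta\big|W_2(\theta\sharp\mu_n,\theta\sharp\nu_n)-\sqrt{w(\theta)}\big|\le W_2(\mu_n,\mu)+W_2(\nu_n,\nu)\to0.$$
So, with probability tending to one, $H$ has a local maximum in the interior of $\Omega$. It is strict by Proposition 2. Together with $\mathbb EN_n(\Omega)\to1$, this gives $\mathbb P(N_n(\Omega)=1)\to1$.

For global optimality, couple $x\sim\mu$ and $y\sim\nu$ through (2) at $\theta^\star$, using the same standard normal for $s_k$ and $t_k$. This is the conditionally independent lift of the projected plan from [13]. As in [6], consider $M=\mathbb E(x-y)^{\otimes2}$. It satisfies
$$\theta^{\star\top}M\theta^\star=w(\theta^\star),\qquad(M\theta^\star)^\perp=\tfrac12\nabla w(\theta^\star)=0,\qquad M|_{\theta^{\star\perp}}=P+w(\theta^\star)\mathrm{Id}.$$
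Thus $M\preceq w(\theta^\star)\mathrm{Id}$, and $w(\theta)\le\theta^\top M\theta\le w(\theta^\star)$ for every $\theta$. ∎

### A.6 Proof of Theorem 3

In (a) and (b), write $\kappa=2v_1v_2$ and $A=2\pi(v_1^2+v_2^2)$. Then
$$\Gamma=(v_1^2+v_2^2)\mathrm{Id},\qquad Q=\kappa\,\mathrm{Id},\qquad P=(b^\perp)^{\otimes2}+\big(\kappa-(\theta^\top b)^2\big)\mathrm{Id}.$$

(a) Here $\Delta=\zeta$ and $\nabla h=0$, and neither $\Psi$ nor $\mathcal K$ depends on $\theta$. By Lemmas 1 and 3, $Y_n=\ell_n^{m/2}\int\Psi$ is bounded in $L^2$ and tends to $|\mathbb S^m|A^{-m/2}\mathcal K$. Since $P\succeq0$, Proposition 1 gives $\mathcal D=\kappa^m$. Equations (4), (14) and (15) give $\mathbb EN_n\sim|\mathbb S^m|\rho_n^m$.

(b) The only critical point in $\Omega_\pm$ is $\pm b/|b|$. There, $P=(\kappa-|b|^2)\mathrm{Id}$ and $Q-P=|b|^2\mathrm{Id}$. Proposition 1 gives $\mathcal D=\max\{\kappa,|b|^2\}^m$, and Theorem 2 gives the first limit.

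For the band, let $\bar\zeta$ be the mean of the entries of $\zeta$, and put
$$R=|\zeta-\bar\zeta\mathbf1|\in[R_-,R_+],\qquad y=n(\theta^\top b+\bar\zeta)/R.$$
Then
$$|\Delta|^2=R^2(1+y^2/n),\qquad\frac{\nabla h}{|\Delta|}=\frac{y\,b^\perp}{\sqrt{1+y^2/n}}.$$
On $\Omega_0$ we have $|b^\perp|\ge|b|/2$, so Lemma 3(a) gives
$$\Psi\le C\,\Xi\,R_-^{-m}e^{-c\min(y^2,n)}.$$

Parametrize the band by $y$ and a point $\theta_0$ of the equator. The surface element is $\frac R{n|b|}\,dy\,d\theta_0$ times a bounded factor that tends to one at the equator. By Lemma 1, $Y_n=n\,\ell_n^{(m-1)/2}\int_{\Omega_0}\Psi$ is bounded in $L^2$, and the region $y^2>n$ is exponentially negligible.

Along a regular sequence with $R^2/\ell_n\to1$, the point with fixed coordinates $(y,\theta_0)$ tends to $\theta_0$. By symmetry, $\mathcal K$ is constant on the equator. Lemma 3(b) and dominated convergence give
$$Y_n\to\frac{|\mathbb S^{m-1}|\,\mathcal K}{|b|}\int_{\mathbb R}\phi_\Gamma(yb)\,dy=\frac{|\mathbb S^{m-1}|\,\mathcal K}{|b|^2A^{(m-1)/2}}.$$
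On the equator $P\succeq0$, so $\mathcal D=\kappa^m$. Equations (4), (14) and (15) give the second assertion.

(c) Write $v=v_1=v_2$, now a function of $\theta$. Apply Lemma 1 with both constants equal to one, so that $R:=R_+=|s-t|$ and $\ell_n=2\log\log n$. Then
$$|\Delta|=vR,\qquad|\alpha|\ge vR_-,\qquad\nabla h/|\Delta|=R\,\nabla v.$$
The critical set $\mathcal C$ of $v$ consists of the $2d$ unit eigenvectors of the covariance. At an eigenvector for $\Lambda_i$, the form $v\nabla^2v$ has eigenvalues $\Lambda_l-\Lambda_i\neq0$, for $l\ne i$. Hence $|\nabla v|\ge c\,\mathrm{dist}(\theta,\mathcal C)$, and Lemma 3(a) gives
$$\Psi\le C\,\Xi\,R_-^{-m}\exp\big(-cR^2\,\mathrm{dist}(\theta,\mathcal C)^2\big).$$
By Lemma 1, $Y_n=\ell_n^m\int\Psi$ is bounded in $L^2$.

Near each $\theta^\star\in\mathcal C$, substitute $\theta=\exp_{\theta^\star}(\eta/R)$. Lemma 3(b) and dominated convergence give
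$$Y_n\to\sum_{\theta^\star\in\mathcal C}\mathcal K(\theta^\star)\int v^{-m}\phi_\Gamma(\nabla^2v\,\eta)\,d\eta=\sum_{\theta^\star\in\mathcal C}\frac{\mathcal K(\theta^\star)}{|\det(v\nabla^2v)(\theta^\star)|}.$$
Here $P=Q=2\Gamma_1$, so $\mathcal D=\prod_{l\ne i}2\Lambda_l$ at both unit eigenvectors for $\Lambda_i$. Equations (4), (14) and (15) complete the proof. ∎
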